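\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Mu}{$\mathrm{(M_1)}$}
\newcommand{\Md}{$\mathrm{(M_2)}$}
\newcommand{\Au}{$\mathrm{(A_1)}$}
\newcommand{\Ad}{$\mathrm{(A_2)}$}
\newcommand{\At}{$\mathrm{(A_3)}$}

\begin{document}

\title[Tail index of a self-censored time series]{Clustered extremes identify the tail index of a self-censored time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary heavy-tailed series is observed through a mask: a value $y$ is recorded with an unknown, regularly varying probability $\lambda(y)\to0$. The data are missing not at random, almost all extremes are lost, and for independent observations the tail index is not identified. We show that serial dependence can remove this obstruction. If the probability of recording several values is comparable to the product of the individual probabilities, the gap between the unconditional and a conditional tail exponent is invariant under the mask. This gap is the true tail exponent whenever extremes cluster. For estimation, we assume conditionally independent masks, polynomial $\alpha$-mixing and second-order Pareto conditions. Under clustering at lag one, a combination of two Hill estimators attains the exact local minimax rate, in which one pays for missingness or for dependence, whichever is worse, but not for both. When missingness dominates, the estimator is asymptotically Gaussian, with an explicit variance free of the dependence structure. Clustering alone does not identify extreme quantiles. Under a persistence condition, which also covers some asymptotically independent series, they are estimated consistently beyond the range of the sample.
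\end{abstract}

\section{Introduction}

Measuring devices tend to fail during the events that matter most in risk analysis: the gauge is swept away by the flood, the anemometer by the storm. The records are also serially dependent. Both features are usually regarded as obstacles whose costs accumulate. This paper shows that the second one can be the remedy for the first.

Our starting point is \citet{GP}, who study Extreme Partial Least Squares \citep{BEG} for $\alpha$-mixing data under a mask whose success probability $\lambda(Y)$ is regularly varying in the response $Y$, with index $\tau<0$. Their mask acts on the covariates only. The response is always recorded, so that the data are missing at random and the tail index $\gamma$ of $Y$ remains accessible. We ask what can be learnt when the same mask hits the response itself, a situation called \emph{self-censoring}. The recorded values then have tail index $\gamma/(1-\gamma\tau)$, and every standard method underestimates the risk. A small proportion of gaps is no protection, since $\lambda$ may equal one below an arbitrarily high level. For independent data no correction is possible: only the product $\lambda\,dF$ of the mask and the distribution of $Y$ is observed.

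Earlier work on incomplete extremes avoids this obstruction by restricting the mechanism. The mask is independent of the values in \citet{MP}. In \citet{XDS} and \citet{BBMV}, the missing values are the largest order statistics of an independent sample. Under random censoring \citep{EFG} or truncation \citep{GS}, the variable responsible for the loss is itself partly observed. Outside extreme-value theory, self-censoring is handled with shadow variables \citep{dH,LMST,Diaz}. Identification of the whole distribution then rests on a completeness condition or on a parametric mask. Clustering of extremes does not imply completeness, as Proposition~\ref{prop-sharp} will show.

The idea developed here is that a cluster of extremes offers several chances of recording the same event, as in a capture--recapture experiment. Writing $\bar F=1-F$, one recorded value above $y$ has probability of order $\lambda\bar F(y)$, and two consecutive ones have probability of order $\lambda^2\bar F(y)$. These two orders separate $\lambda$ from $\bar F$. With $a=1/\gamma$ and $b=-\tau$, the results are the following.
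\begin{itemize}
\item \emph{Identification.} If the masks are conditionally independent up to constant factors, a certain difference of two tail exponents is the same for the latent and the recorded series. It always bounds $a$ from below, and equals $a$ when extremes cluster. No mixing is needed (Theorem~\ref{theo-id}).
\item \emph{Optimal rate.} Assume conditionally independent masks, clustering at lag one, second-order terms $O(y^{-\rho})$ and mixing coefficients $O(k^{-\nu})$ with $\nu>1$. The local minimax rate for $\gamma$ is then
$$
n^{-\rho/\{2\rho+a+\max(2b,\,a/\nu)\}},
$$
and knowing $\lambda$ would only replace $2b$ by $b$ (Theorem~\ref{theo-minimax}).
\item \emph{Confidence intervals.} In the same setting, if $2b>a/\nu$, the estimator is asymptotically Gaussian and its variance does not involve the dependence (Theorem~\ref{theo-clt}).
\item \emph{Extreme quantiles.} If clustering is replaced by a persistence condition, quantiles of order $1-n^{-c}$ are estimated consistently for every $c>0$, without tuning (Theorem~\ref{theo-q}).
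\end{itemize}

Several ingredients have precedents. Two \citet{Hill} estimators are combined by \citet{GS} for truncated data, and \citet{LT} measure tail dependence through the tail of a minimum. Reading a recording probability from the most favourable conditioning event is familiar in learning from positive and unlabelled data \citep{BLS}. Our quantile estimator localizes the moment equation of \citet{dH} in the tail, and our lower bound starts from a perturbation of the type used by \citet{HW}. To our knowledge, the use of serial dependence to recover a self-censored tail is new, as are the four theorems.

Section~\ref{sec-id} deals with identification. The assumptions and the estimators are introduced in Section~\ref{sec-frame}, and their asymptotic properties are given in Section~\ref{sec-asymp}. Section~\ref{sec-ex} checks the assumptions on some time series models. All proofs are gathered in the Appendix.

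\section{Self-censoring and conditional tail exponents}
\label{sec-id}

Let $(Y_t,\Lambda_t)_{t\in\mathbb Z}$ be strictly stationary, with $Y_t>0$ and $\Lambda_t\in\{0,1\}$, and write $\mathbf Y=(Y_t)_{t\in\mathbb Z}$. One observes
$$
Z_t=\Lambda_tY_t .
$$
A zero codes a gap, so the dates of the gaps are known. Denote by $RV_\theta$ the set of regularly varying functions with index $\theta$. Throughout, $\bar F(y)=\p(Y_0>y)\in RV_{-a}$, and $\lambda:(0,\infty)\to(0,1]$ belongs to $RV_{-b}$, with $a,b>0$. In this section, we only assume that for each finite $S\subset\mathbb Z$ there is $K_S<\infty$ such that, almost surely,
\begin{equation}\label{eq-mask}
K_S^{-1}\prod_{t\in S}\lambda(Y_t)\le \p(\Lambda_t=1\text{ for all }t\in S\mid\mathbf Y)\le K_S\prod_{t\in S}\lambda(Y_t).
\end{equation}
This allows masks with memory, for instance those for which $\p(\Lambda_t=1\mid\mathbf Y,\Lambda_s,s<t)=c(\Lambda_{t-1})\lambda(Y_t)$ with $c(0),c(1)\in(0,1]$.

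For a nonnegative stationary sequence $W$ and a finite set of lags $T\subset\mathbb Z\setminus\{0\}$, let $W_T=(W_t)_{t\in T}$ and define, with $\sup\emptyset=0$,
\begin{align*}
A(W)&=\sup\{s>0:\E(W_0^s)<\infty\},\\
A_T(W)&=\sup\{s>0:\E(W_0^s\mid W_T)\text{ is essentially bounded on }\{W_t>0\ \forall t\in T\}\}.
\end{align*}
Thus $A(Y)=a$, while $A_T(Y)\in[0,a]$ is the tail exponent of $Y_0$ in the most adverse environment. It equals $a$ for independent data. It vanishes as soon as
\begin{equation}\label{eq-pred}
\inf_{y>0}\ \sup\big\{\p(Y_0>y\mid E):E\in\sigma(Y_T),\ \p(E)>0\big\}>0,
\end{equation}
because $\E(Y_0^s\mid E)\ge y^s\,\p(Y_0>y\mid E)$. In particular, $A_T(Y)=0$ when extremes \emph{cluster} at some lag $t\in T$, that is, when $\liminf_{y\to\infty}\p(Y_0>y\mid Y_t>y)>0$.

\begin{Theo}\label{theo-id}
Under \eqref{eq-mask}, $A(Z)=a+b$ and $A_T(Z)=A_T(Y)+b$. Consequently, whatever $\lambda$,
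$$
A(Z)-A_T(Z)=\frac1\gamma-A_T(Y).
$$
Hence $\gamma\le 1/\{A(Z)-A_T(Z)\}$, with equality if and only if $A_T(Y)=0$. Among the models such that $A_T(Y)=0$, the law of $Z$ determines $\gamma$ and $\tau$.
\end{Theo}

When the condition $A_T(Y)=0$ fails, the formula errs on the safe side. The next result shows that this condition cannot be relaxed to a small positive bound, and that it does not determine the scale of the tail.

\begin{Prop}\label{prop-sharp}
Let $a,b>0$ and $T=\{-1\}$. In each of the following cases, there are two geometrically $\alpha$-mixing series $Y$ and $Y'$, with conditionally independent masks, whose recorded series have the same law.
\begin{itemize}
\item[(i)] Given $d\in(0,a)$, the exponents of the two models are $(a,b)$ and $(a-d,b+d)$, while $A_T(Y)=d$ and $A_T(Y')=0$.
\item[(ii)] Both models have exponents $(a,b)$ and extremes clustering at lag one, but $\p(Y_0'>y)=2\,\p(Y_0>y)$ for all $y\ge1$.
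\end{itemize}
\end{Prop}

\section{Statistical framework}
\label{sec-frame}

\paragraph{\bf Model and tail conditions.} Fix $\rho>0$ and $K\ge1$. The marginal tail satisfies a second-order condition.
\begin{description}
\item[\Au] $|y^a\bar F(y)-c_F|\le Ky^{-\rho}$ for all $y\ge1$, with $c_F\in[1/K,K]$.
\end{description}
We shall use one of the following two conditions on consecutive extremes.
\begin{description}
\item[\Ad] (Clustering.) There is a function $R$ on $(0,\infty)^2$, homogeneous of order $-a$, such that $R(1,1)\ge1/K$ and, for all $y_0,y_1\ge1$,
$$
|\p(Y_0>y_0,Y_1>y_1)-R(y_0,y_1)|\le K(y_0\wedge y_1)^{-a-\rho}.
$$
\item[\At] (Persistence.) For some $\eta\in(0,1)$, $\p(Y_1\le y^\eta\mid Y_0>y)\le Ky^{-\eta}$ for all $y\ge1$.
\end{description}
Under \Ad, an extreme is followed by one of the same order with positive probability. Under \At, it is almost always followed by a large value, possibly of much smaller order. Each of them implies \eqref{eq-pred} with $T=\{-1\}$.

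\paragraph{\bf Missing data framework.} Condition \eqref{eq-mask} is strengthened as follows.
\begin{description}
\item[\Mu] Given $\mathbf Y$, the $\Lambda_t$ are independent Bernoulli variables with parameters $\lambda(Y_t)$. Moreover, $|y^b\lambda(y)-c_\lambda|\le Ky^{-\rho}$ for all $y\ge1$, with $c_\lambda\in[1/K,K]$.
\end{description}
The function $\lambda$ is unknown and need not be monotone. The corrected binary autoregression simulated in \citet[Section~5.1.5]{GP} is conditionally independent, since the correction makes its success probability equal to $\lambda(Y_t)$ whatever the previous value of the mask.

\paragraph{\bf Serial dependence.} Let $\alpha(k)$ be the supremum of $|\p(E\cap E')-\p(E)\p(E')|$ over $E\in\sigma(Y_t,t\le0)$ and $E'\in\sigma(Y_t,t\ge k)$.
\begin{description}
\item[\Md] For some $\nu>1$, $\alpha(k)\le Kk^{-\nu}$ for all $k\ge1$.
\end{description}
The condition $\sum_k\alpha^{\delta/(2+\delta)}(k)<\infty$ of \citet{GP} implies \Md\ with $\nu=(2+\delta)/\delta$ and some $K$.

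\paragraph{\bf Inference.} The sample is $Z_0,\dots,Z_n$. Put $Z_t^{(1)}=Z_t$, $Z_t^{(2)}=Z_{t-1}\wedge Z_t$ and $a_j=a+jb$. For $j\in\{1,2\}$, consider
$$
N_j(y)=\sum_{t=1}^n\one\{Z_t^{(j)}>y\},\qquad H_j(y)=\sum_{t=1}^n\log_+\big(Z_t^{(j)}/y\big),\qquad \hat a_j(y)=\frac{N_j(y)}{H_j(y)}.
$$
The Hill statistic $\hat a_j$ estimates $a_j$. Under \Ad, the estimator of the tail index is therefore
\begin{equation}\label{eq-est}
\hat\gamma(y)=\frac{1}{2\hat a_1(y)-\hat a_2(y)}.
\end{equation}

Under \At, a value following a recorded extreme is large, so weighting it by $Z_t^b$ compensates for the mask, up to the factor $c_\lambda$. Choose two thresholds $1<y_n<x_n$ and let
\begin{align*}
\hat m_1(s)&=\frac1{N_1(y_n)}\sum_{t=1}^nZ_t^s\,\one\{Z_{t-1}>y_n,\ 1<Z_t\le y_n^2\},\\
\hat m_2(s)&=\frac1{N_1(x_n)}\sum_{t=1}^nZ_t^s\,\one\{Z_{t-1}>x_n,\ y_n^3<Z_t\le x_n^2\}.
\end{align*}
When the sums are non-empty, the derivative of $\log(\hat m_2/\hat m_1)$ is at least $\log y_n$ on $\mathbb R$, and this function has a unique zero $\tilde b$. Set $\tilde c=\hat m_1(\tilde b)$ and $\tilde a=\hat a_1(y_n)-\tilde b$. The quantile $q(p)=\inf\{y:\bar F(y)\le p\}$ is estimated, in the manner of \citet{Weissman}, by
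$$
\tilde q(p)=y_n\Big(\frac{\tilde u}{p}\Big)^{1/\tilde a},\qquad\text{where}\quad \tilde u=\frac{N_1(y_n)}{n}\,\frac{\hat a_1(y_n)}{\tilde a}\,\frac{y_n^{\tilde b}}{\tilde c}.
$$
Estimators are given an arbitrary value when they are undefined.

\section{Asymptotic properties of the estimators}
\label{sec-asymp}

Fix $a_0,b_0,\rho>0$, $\nu>1$ and $K$. Let $\mathcal P_{2,n}$ be the set of models satisfying \Mu, \Md, \Au\ and \Ad\ with $|a-a_0|+|b-b_0|\le1/\log n$. Let $\mathcal P_{1,n}$ be the subset where $b=b_0$, and put
$$
r_{j,n}=n^{-\rho/\{2\rho+a_0+\max(jb_0,\,a_0/\nu)\}},\qquad j\in\{1,2\}.
$$
Our main estimation result is that $r_{j,n}$ is the minimax rate over $\mathcal P_{j,n}$.

\begin{Theo}\label{theo-minimax}
Let $j\in\{1,2\}$ and $y_n=r_{j,n}^{-1/\rho}$. Define $\hat\gamma_n=1/\{\hat a_1(y_n)-b_0\}$ if $j=1$, and $\hat\gamma_n=\hat\gamma(y_n)$ if $j=2$.
\begin{itemize}
\item[(i)] One has
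$\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\p\in\mathcal P_{j,n}}\p(|\hat\gamma_n-\gamma|>Mr_{j,n})=0$.
\item[(ii)] If $K$ is large enough, depending on $(a_0,b_0,\rho,\nu)$, there is $c>0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\check\gamma}\sup_{\p\in\mathcal P_{j,n}}\p(|\check\gamma-\gamma|>cr_{j,n})\ge1/4,
$$
where the infimum is over all measurable functions of $Z_0,\dots,Z_n$. For $j=1$, this remains true if $\lambda$ is given. For $jb_0<a_0/\nu$, it remains true if $Y_0,\dots,Y_n$ are given.
\end{itemize}
\end{Theo}

The effective sample size at level $y$ is thus $n\bar F\min(\lambda^j,\bar F^{1/\nu})(y)$. If $2b<a/\nu$, losing almost all the extremes through an unknown mechanism costs nothing in the minimax rate. If $2b>a/\nu$, the mixing rate plays no role. This contrasts with the product $n(\lambda\bar F)^{1+1/\nu}$ that drives the rates of \citet{GP}, where the mask may have its own serial dependence.

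The threshold of Theorem~\ref{theo-minimax} depends on the class. In the regime $2b>a/\nu$, which holds for every $b>0$ under geometric mixing, it can be replaced by the usual order statistic.

\begin{Theo}\label{theo-clt}
Suppose \Mu, \Md, \Au\ and \Ad\ hold with $2b>a/\nu$. Let $k=k_n\to\infty$ be integers such that $k=o(n^{2\rho/(2\rho+a+2b)})$, and let $\hat y_n$ be the $(k+1)$th largest of $Z_1^{(2)},\dots,Z_n^{(2)}$. Then,
$$
\sqrt k\,\big(\hat\gamma(\hat y_n)-\gamma\big)\xrightarrow{d}\mathcal N\big(0,\gamma^2(1-2\gamma\tau)^2\big),
$$
and $\hat\gamma^2(\hat y_n)\,\hat a_2(\hat y_n)$ is a consistent estimator of the limiting standard deviation.
\end{Theo}

For a fully observed series, the variance of the Hill estimator involves the extremal dependence at all lags \citep{Hsing,Drees}. Here the mask breaks the clusters up. The dependence identifies the parameter, yet disappears from the limit, and confidence intervals require no long-run variance estimation.

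By Proposition~\ref{prop-sharp}(ii), clustering does not suffice to estimate extreme quantiles. Persistence does.

\begin{Theo}\label{theo-q}
Suppose \Mu, \Md, \Au\ and \At\ hold, and let $\omega=\min(a,\eta,\eta\rho)$. Assume that $y_n\to\infty$, that $x_n\ge y_n^{3/\eta}$ for $n$ large enough, and that
$$
\epsilon_n:=y_n^{-\omega}+x_n^{a+3b}n^{-1/2}\to0 .
$$
Then $\tilde a-a=O_\p(\epsilon_n)$ and, for any sequence $0<p_n\le\bar F(y_n)$,
$$
\log\big(\tilde q(p_n)/q(p_n)\big)=O_\p\big(\epsilon_n\log(1/p_n)\big).
$$
In particular, with $\log y_n=(\log n)^{1/3}$ and $\log x_n=(\log n)^{2/3}$, one has $\tilde q(n^{-c})/q(n^{-c})\to1$ in probability for every $c>0$.
\end{Theo}

The last choice uses no parameter of the model. Taking instead $y_n=n^{c'}$ and $x_n=y_n^{3/\eta}$, with $0<c'<\eta/(6a+18b)$, gives a polynomial rate. We do not claim that it is optimal.

\section{Illustration on time series models}
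\label{sec-ex}

\paragraph{\bf Max-autoregression.} Let $Y_t=\max(\phi Y_{t-1},\xi_t)$, where $\phi\in(0,1)$ and the $\xi_t$ are i.i.d.\ with $\p(\xi_t\le y)=\exp\{-(1-\phi^a)y^{-a}\}$. Then $F(y)=\exp(-y^{-a})$ and
$$
\p(Y_0\le y_0,Y_1\le y_1)=\exp\{-\max(y_0^{-a},\phi^ay_1^{-a})-(1-\phi^a)y_1^{-a}\}.
$$
Hence \Au\ and \Ad\ hold with $\rho=a$ and $R(y_0,y_1)=\min(y_0^{-a},\phi^ay_1^{-a})$, while \At\ follows from $Y_1\ge\phi Y_0$. Two stationary copies with the same innovations agree from time $k$ on if $\xi_k\ge\phi^k\max(Y_0,Y_0')$, so the series is geometrically mixing. All four theorems apply under \Mu.

\paragraph{\bf Gaussian copula.} Let $Y_t=\bar\Phi(G_t)^{-\gamma}$, where $(G_t)$ is a standard Gaussian AR(1) series with autocorrelation $\varrho\in(0,1)$ and $\bar\Phi$ is the Gaussian survival function. The series is geometrically mixing with Pareto margins, and its extremes do not cluster. However, $Y_0>y$ means $G_0>x$ with $x^2\sim2a\log y$. For $\eta\le\varrho^2/5$ and $y$ large, $Y_1\le y^\eta$ implies $G_1\le\varrho x/2$, which has conditional probability at most $\exp(-\varrho^2x^2/8)\le y^{-a\varrho^2/5}$. Thus \At\ holds with $\eta=\min(1,a)\varrho^2/5$, and Theorems~\ref{theo-id} and~\ref{theo-q} apply under \Mu.

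\paragraph{\bf ARMA and GARCH.} The ARMA(1,1) responses simulated in \citet{GP} have positive innovations and moving-average coefficients satisfying $\psi_{i+1}\ge c\psi_i>0$. Hence $Y_1\ge cY_0$. For the absolute value of a GARCH(1,1) series with a positive ARCH coefficient, $Y_1\ge cY_0|\xi_1|$, where the innovation $\xi_1$ is independent of $Y_0$. In the first case, and in the second if $\xi_1$ has a bounded density, \At\ holds. Theorem~\ref{theo-id} then identifies $\gamma$, and Theorem~\ref{theo-q} applies whenever \Mu, \Md\ and \Au\ hold too.

\section{Appendix: Proofs}

In Lemmas~\ref{lem-tail}--\ref{lem-hill}, the constants $C$ and those in $O(\cdot)$ and $O_\p(\cdot)$ depend only on $K,\rho,\nu$, on the integer $m$ when there is one, and on a compact subset of $(0,\infty)^2$ containing $(a,b)$. Note that $\bar F(y)\le2Ky^{-a}$ and $\lambda(y)\le2Ky^{-b}$ for $y\ge1$. We write $\bar F_j(y)=\p(Z_1^{(j)}>y)$ and $\lambda_t=\lambda(Y_t)$.

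Two standard facts are used. If $U$ and $V$ are measurable with respect to $\sigma$-algebras with mixing coefficient $\alpha$, then, for $2<\ell\le\infty$,
\begin{equation}\label{eq-dav}
|\operatorname{cov}(U,V)|\le8\alpha^{1-2/\ell}\|U\|_\ell\|V\|_\ell,
\end{equation}
see \citet[Section~1.2, Theorem~3]{Doukhan}. Besides, the $\alpha$-mixing coefficients of a pair of independent sequences are at most the sum of the individual ones \citep[Theorem~5.2]{Bradley}.

\subsection{Preliminary results}

The first lemma gives the tails of the recorded values and pairs.

\begin{Lem}\label{lem-tail}
Suppose \Mu\ and \Au\ hold, as well as \Ad\ if $j=2$. There is $C_j\in[1/C,C]$, with $C_1=c_Fc_\lambda a/(a+b)$, such that, for every integer $m\ge1$ and as $y\to\infty$,
$$
\bar F_j(y)=C_jy^{-a_j}(1+O(y^{-\rho})),\qquad \E\log_+^m\big(Z_1^{(j)}/y\big)=\frac{m!}{a_j^m}\bar F_j(y)(1+O(y^{-\rho})).
$$
\end{Lem}

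\begin{proof}
By \Mu, $\bar F_j(y)=c_\lambda^jI_j(y)(1+O(y^{-\rho}))$, where
$$
I_1(y)=\E(Y_0^{-b};Y_0>y),\qquad I_2(y)=\E\big((Y_0Y_1)^{-b};Y_0\wedge Y_1>y\big).
$$
We use the identity $z^{-b}\one\{z>y\}=y^{-b}\int_1^\infty bx^{-b-1}\one\{y<z\le yx\}\,dx$. With \Au, it gives $I_1(y)=y^{-a-b}\{c_Fa/(a+b)+O(y^{-\rho})\}$. Similarly,
$$
I_2(y)=y^{-2b}\int_1^\infty\!\!\int_1^\infty b^2(x_0x_1)^{-b-1}\,\p(y<Y_0\le yx_0,\ y<Y_1\le yx_1)\,dx_0\,dx_1 .
$$
By \Ad, the probability equals
$$
y^{-a}\{R(1,1)-R(x_0,1)-R(1,x_1)+R(x_0,x_1)+O(y^{-\rho})\},
$$
uniformly in $x_0,x_1\ge1$. Hence $I_2(y)=y^{-a-2b}\{c+O(y^{-\rho})\}$ for some $c\le c_F$. To bound $c$ from below, let $M=(4K^2)^{1/a}$. The inequality
$$
I_2(y)\ge(My)^{-2b}\{\p(Y_0\wedge Y_1>y)-2\bar F(My)\}
$$
yields $c\ge M^{-2b}/(2K)$. The second claim follows from the first, since the expectation equals $\int_0^\infty mx^{m-1}\bar F_j(ye^x)\,dx$.
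\end{proof}

The next lemma separates the randomness of the mask from that of the series.

\begin{Lem}\label{lem-var}
Suppose \Mu, \Md\ and \Au\ hold. Let $y\ge1$, $m\ge0$ and $e(z)=(1+\log(z/y))^m\one\{z>y\}$.
\begin{itemize}
\item[(i)] If $|g(z_0,z_1)|\le e(z_1)$, then $\var\sum_{t=1}^ng(Y_{t-1},Y_t)\le Cny^{-a+a/\nu}$.
\item[(ii)] If $|\varphi|\le e$, then, for $j\in\{1,2\}$,
$$
\var\sum_{t=1}^n\varphi(Z_t^{(j)})\le3n\,\E\varphi^2(Z_1^{(j)})+Cny^{-2jb-a+a/\nu}.
$$
\item[(iii)] If $g$ is bounded, then $\var\sum_{t=1}^ng(Z_{t-1},Z_t)\le Cn\|g\|_\infty^2$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Put $u=y^{-a}$ and choose $\ell<\infty$ such that $\nu(1-2/\ell)>1$. By \Au, the moments of order $2$ and $\ell$ of $|g(Y_0,Y_1)|$ are at most $Cu$. The covariance at lag $k$ is therefore at most $Cu$ and, by \eqref{eq-dav}, at most $Ck^{-\nu(1-2/\ell)}u^{2/\ell}$ for $k\ge2$. Use the first bound for $k\le2u^{-1/\nu}$ and the second one otherwise. Each part sums to $O(u^{1-1/\nu})$.

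(ii) Given $\mathbf Y$, terms at distance at least two are independent, so the expected conditional variance is at most $3n\E\varphi^2(Z_1^{(j)})$. The conditional mean of the $t$th term is $\lambda_t\varphi(Y_t)$ if $j=1$, and $\lambda_{t-1}\lambda_t\varphi(Y_{t-1}\wedge Y_t)$ if $j=2$. It is bounded by $Cy^{-jb}e(Y_t)$, and (i) applies.

(iii) Condition on $\mathbf Y$ in the same way, then use \eqref{eq-dav} with $\ell=\infty$ and $\sum_k\alpha(k)\le C$.
\end{proof}

\begin{Lem}\label{lem-hill}
Suppose \Mu, \Md\ and \Au\ hold, as well as \Ad\ if $j=2$. If $y_n\to\infty$ and $k_{j,n}:=ny_n^{-a-\max(jb,\,a/\nu)}\to\infty$, then
$$
\frac{N_j(y_n)}{n\bar F_j(y_n)}=1+O_\p(k_{j,n}^{-1/2}),\qquad \frac{a_jH_j(y_n)}{n\bar F_j(y_n)}=1+O_\p(y_n^{-\rho}+k_{j,n}^{-1/2}),
$$
and thus $\hat a_j(y_n)-a_j=O_\p(y_n^{-\rho}+k_{j,n}^{-1/2})$.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem-tail}, the two ratios have means $1$ and $1+O(y_n^{-\rho})$. By Lemmas~\ref{lem-tail} and~\ref{lem-var}(ii), their variances are at most $C(y_n^{a+jb}+y_n^{a+a/\nu})/n\le C/k_{j,n}$. Chebyshev's inequality concludes.
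\end{proof}

\subsection{Proof of main results}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{theo-id}}}]
We allow $T=\emptyset$, for which $A_T=A$. Let $\Pi=\prod_{t\in T}\lambda_t$ and $g_s=\E(\lambda(Y_0)Y_0^s\mid Y_T)$. For any Borel set $B\subset(0,\infty)^T$, condition \eqref{eq-mask} with $S=T\cup\{0\}$ and $S=T$ gives
$$
\E(Z_0^s;Z_T\in B)\asymp\E(\Pi g_s;Y_T\in B),\qquad \p(Z_T\in B)\asymp\E(\Pi;Y_T\in B),
$$
with constants independent of $B$. Since $\Pi>0$, it follows that $\E(Z_0^s\mid Z_T)$ is essentially bounded on $\{Z_t>0\ \forall t\in T\}$ if and only if $g_s$ is essentially bounded.

Let $\varepsilon>0$. As $\lambda\in RV_{-b}$ and $\lambda\le1$, there is $C$ such that, for all $y>0$,
$$
\lambda(y)y^s\le C\big(1+y^{(s-b+\varepsilon)_+}\big)\qquad\text{and, if }s>b+\varepsilon,\qquad y^{s-b-\varepsilon}\le C\big(1+\lambda(y)y^s\big).
$$
Hence $g_s$ is essentially bounded if $s<A_T(Y)+b$, and is not if $s>A_T(Y)+b$. This proves $A_T(Z)=A_T(Y)+b$, and the other claims follow.
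\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition~\ref{prop-sharp}}}]
Put $d=0$ in case (ii). Let $(U_t)$ be the stationary Markov chain which, at each step, keeps its value with probability $1/2$ and is otherwise redrawn from the Pareto law with survival function $u^{-(a-d)}$, $u>1$. It is geometrically mixing. Let $\chi:(1,\infty)\to(0,1]$. Given $(U_t)$, set independently $Y_t=U_t$ with probability $\chi(U_t)$, and $Y_t=1$ otherwise. Take $\lambda(y)=\min(1,y^{-b})/2$.

Define $Y'$ in the same way from $\chi'=(1+\chi)/2$, and take $\lambda'=1$ on $(0,1]$ and $\lambda'=\lambda\chi/\chi'$ on $(1,\infty)$. In both models, given $(U_t)$, the recorded values are independent. They equal $U_t$ with probability $\chi\lambda(U_t)=\chi'\lambda'(U_t)$, equal $1$ with probability $(1-\chi(U_t))/2=1-\chi'(U_t)$, and equal $0$ otherwise. The two recorded series thus have the same law.

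For (i), take $\chi(u)=u^{-d}$. The exponents are as stated. Since $\p(Y_1'>y\mid Y_0'>y)\ge1/4$, one has $A_T(Y')=0$, and Theorem~\ref{theo-id} gives $A_T(Y)+b=b+d$. For (ii), take $\chi=1/3$, so that $\chi'=2\chi$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{theo-minimax}}}]
(i) Over $\mathcal P_{j,n}$, the factors $y_n^{a-a_0}$ and $y_n^{b-b_0}$ are bounded away from zero and infinity. Hence $k_{j,n}\asymp y_n^{2\rho}=r_{j,n}^{-2}$, and $k_{1,n}\ge k_{2,n}$. The claim follows from Lemma~\ref{lem-hill}, whose bounds are uniform, and from $a=a_1-b=2a_1-a_2$.

(ii) Write $(a,b)$ for $(a_0,b_0)$ and put $\delta=\varepsilon y_n^{-\rho}$, where $\varepsilon\in(0,1)$ will be chosen small. Below, $n$ is large and $C$ depends only on $(a,b,\rho,\nu)$. We build two models $\p_0,\p_1\in\mathcal P_{j,n}$ with tail exponents $a$ and $a+\delta$, such that the Kullback--Leibler divergence between the laws of the observations is at most $C\varepsilon^2$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point argument \citep[Theorem~2.2]{Tsy} then gives the result, since the tail indices differ by at least $\varepsilon r_{j,n}/(2a^2)$.

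\emph{Step 1: the series.} Consider on $(1,\infty)$ the laws with survival functions
$$
\bar G_0(y)=y^{-a},\qquad \bar G_1(y)=y^{-a}\min\{1,(y/y_n)^{-\delta}\}.
$$
Their ratio $w=dG_1/dG_0$ equals $1$ on $(1,y_n]$ and $(1+\delta/a)(y/y_n)^{-\delta}$ on $(y_n,\infty)$. For $y>y_n$,
\begin{equation}\label{eq-w}
|w(y)-1|+|1/w(y)-1|\le C\delta\{1+\log(y/y_n)\}(y/y_n)^\delta .
\end{equation}
Let $(B_t)$ be the stationary Markov chain on $\{0,1,2\}$ which moves from $1$ to $2$, from $2$ to $0$, and from $0$ to $0$ or $1$ with equal probabilities. It is geometrically mixing, with stationary law $(1/2,1/4,1/4)$. Under $\p_i$, let $(U_t)$ be a stationary sequence with marginal law $G_i$, independent of $(B_t)$, and set
$$
Y_t=1\ \text{ if }B_t=0,\qquad Y_t=U_t\ \text{ if }B_t=1,\qquad Y_t=U_{t-1}\ \text{ if }B_t=2 .
$$
For $y,y_0,y_1\ge1$, one has $\bar F(y)=\bar G_i(y)/2$ and $\p_i(Y_0>y_0,Y_1>y_1)=\bar G_i(y_0\vee y_1)/4$. Now $y^{a+\delta}\bar G_1(y)=(y\wedge y_n)^\delta$, $y_n^\delta\to1$ and
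\begin{equation}\label{eq-log}
\delta\log(y_n/y)\le\delta\rho^{-1}(y_n/y)^\rho\le\rho^{-1}y^{-\rho},\qquad 1\le y\le y_n .
\end{equation}
Hence \Au\ and \Ad\ hold in both models for $K$ large. So does \Md, provided the mixing coefficients of $(U_t)$ are at most $Ck^{-\nu}$. Under $\p_0$, the mask is given by $\lambda(y)=\min(1,y^{-b})/2$.

\emph{Step 2: the case $jb\ge a/\nu$.} Take the $U_t$ independent and reveal $(B_t)$ to the statistician. The values $Z_t$ with $B_t=0$ will have the same law in both models. The other observations are contained in at most $n+2$ independent pairs $(Z_t,Z_{t+1})$ with $B_t=1$, each made of two attempts at recording $U_t$. It suffices to bound the $\chi^2$-divergence for one pair.

If $j=2$, use the mask $\lambda/w$ under $\p_1$, with $w=1$ on $(0,1]$. By \eqref{eq-log}, it satisfies \Mu\ with exponent $b-\delta$ and constant $y_n^{-\delta}/(2+2\delta/a)$. Put $\Delta=1/w-1$. The sub-densities of the recorded value with respect to $G_0$ are
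$$
\begin{array}{l|cc}
 &\p_0&\p_1\\ \hline
\text{both attempts succeed}&\lambda^2&\lambda^2+\lambda^2\Delta\\
\text{only the first, or only the second}&\lambda(1-\lambda)&\lambda(1-\lambda)-\lambda^2\Delta
\end{array}
$$
The probability that both attempts fail is at least $1/4$ under $\p_0$, and changes by $\int\lambda^2\Delta\,dG_0$. The perturbation thus cancels at first order in $\lambda$. Since $\lambda\le1/2$, the divergence is at most
$$
\int\lambda^2\Delta^2dG_0+4\int\lambda^3\Delta^2dG_0+4\Big(\int\lambda^2\Delta\,dG_0\Big)^2\le4\int\lambda^2\Delta^2dG_0\le C\delta^2y_n^{-a-2b},
$$
by \eqref{eq-w}.

If $j=1$, keep the mask $\lambda$ under $\p_1$. The sub-densities, whose sum is $\mu=1-(1-\lambda)^2\le2\lambda$, are multiplied by $w$. The probability of two failures changes by $-\int\mu(w-1)\,dG_0$. The divergence is at most $10\int\lambda(w-1)^2dG_0\le C\delta^2y_n^{-a-b}$.

In both cases, the Kullback--Leibler divergence of the sample is at most $Cn\delta^2y_n^{-a-jb}=C\varepsilon^2$.

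\emph{Step 3: the case $jb<a/\nu$.} Keep the mask $\lambda$ under $\p_1$. Let $E=(y_n,\infty)$, $v=G_0(E)=G_1(E)=y_n^{-a}$, $L=v^{-1/\nu}$ and $h=(1-1/L)\one_E$. Let $Q_i$ be the probability measure proportional to $(1-h)G_i$. Under $\p_i$, let $(U_t)$ be the Markov chain which stays at $u$ with probability $h(u)$ and is otherwise redrawn from $Q_i$. The law $G_i$ is stationary for it.

Consider two copies with independent stationary initial states. If both start outside $E$, they can be coupled at the first step. In any case, they can be coupled at each step with probability at least $1/L$, because the kernel dominates $Q_i/L$. The $k$th mixing coefficient is therefore at most
$$
2v(1-1/L)^k\le2v(\nu L/k)^\nu=2\nu^\nu k^{-\nu},
$$
as required.

Reveal $U_{-1},\dots,U_n$. Given these values, $(Y_t,Z_t)_{0\le t\le n}$ has the same law in both models. The two chains differ only through the law of the fresh draws falling in $E$. The Kullback--Leibler divergence of one such draw is $\log(1+\delta/a)-\delta/(a+\delta)\le\delta^2/a^2$. By stationarity, such a draw occurs at a given step with probability $v/L$. The chain rule bounds the total divergence by
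$$
\{v+(n+1)v/L\}\,\delta^2/a^2\le Cny_n^{-a-a/\nu}\delta^2=C\varepsilon^2. \qedhere
$$
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{theo-clt}}}]
Define $y_n$ by $C_2ny_n^{-a_2}=k$. The assumptions give $y_n\to\infty$, $y_n^{-\rho}=o(k^{-1/2})$, $n\bar F_2(y_n)=k+o(\sqrt k)$, $k_{2,n}\asymp k$ and $k_{1,n}/k\to\infty$. They also give
\begin{equation}\label{eq-small}
ny_n^{-4b-a+a/\nu}\asymp k\,y_n^{a/\nu-2b}=o(k).
\end{equation}

\emph{Step 1: deterministic threshold.} Let $\psi(z)=\{1-a_2\log(z/y_n)\}\one\{z>y_n\}$ and $\psi_t=\psi(Y_{t-1}\wedge Y_t)$. By Lemma~\ref{lem-tail},
$$
n\E\psi(Z_1^{(2)})=o(\sqrt k),\qquad n\E\psi^2(Z_1^{(2)})\sim k,\qquad n\E\psi^4(Z_1^{(2)})=O(k),
$$
and $\E\psi^m(Z_t^{(2)})=\E(\lambda_{t-1}\lambda_t\psi_t^m)$. Moreover, $\lambda_{t-1}$ and $\lambda_t$ are at most $2Ky_n^{-b}$ when $\psi_t\ne0$. Decompose
$$
(N_2-a_2H_2)(y_n)=\sum_{t=1}^n\Lambda_{t-1}\Lambda_t\psi_t=\sum_{t=1}^nD_t+\sum_{t=1}^n(\Lambda_{t-1}-\lambda_{t-1})\lambda_t\psi_t+\sum_{t=1}^n\lambda_{t-1}\lambda_t\psi_t,
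$$
where $D_t=\Lambda_{t-1}(\Lambda_t-\lambda_t)\psi_t$. Given $\mathbf Y$, the terms of the second sum are independent and centred, so its second moment is at most $n\E(\lambda_0\lambda_1^2\psi_1^2)=O(ky_n^{-b})$. The third sum has mean $o(\sqrt k)$, and variance $o(k)$ by Lemma~\ref{lem-var}(i) and \eqref{eq-small}. Both are $o_\p(\sqrt k)$.

The $D_t$ are martingale differences for the filtration $\sigma(\mathbf Y,\Lambda_0,\dots,\Lambda_t)$. The sum of their conditional variances is
$$
V=\sum_{t=1}^n\Lambda_{t-1}\lambda_t(1-\lambda_t)\psi_t^2 ,
$$
and $\E V\sim k$. Conditioning on $\mathbf Y$ and using Lemma~\ref{lem-var}(i) with \eqref{eq-small}, we get $\var V\le n\E(\lambda_0\lambda_1^2\psi_1^4)+o(k)=O(k)$. Hence $V/k\to1$ in probability. Finally, $\sum_t\E D_t^4\le n\E(\lambda_0\lambda_1\psi_1^4)=o(k^2)$, which implies Lindeberg's condition. The martingale central limit theorem \citep[Corollary~3.1]{HH} shows that $k^{-1/2}\sum_tD_t$ is asymptotically standard Gaussian.

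By Lemma~\ref{lem-hill}, $a_2H_2(y_n)/k\to1$ in probability and $\hat a_1(y_n)-a_1=o_\p(k^{-1/2})$. Therefore,
\begin{equation}\label{eq-clt}
\sqrt k\,\{2\hat a_1(y_n)-\hat a_2(y_n)-a\}\xrightarrow{d}\mathcal N(0,a_2^2).
\end{equation}

\emph{Step 2: random threshold.} Put $y(x)=y_ne^{x/\sqrt k}$ and $n_j=n\bar F_j(y_n)$, and consider
$$
\Delta_j(x)=\sqrt k\,\{N_j(y(x))-N_j(y_n)\}/n_j .
$$
For fixed $x$, Lemma~\ref{lem-tail} gives $\E\Delta_j(x)\to-a_jx$. Lemma~\ref{lem-var}(ii), applied at level $y_n/2$, gives
$$
\var\Delta_j(x)=o(k/n_j)+O(y_n^{a/\nu-2b})\to0 .
$$
Since $\Delta_j$ is monotone and the limit is continuous, $\Delta_j(x)\to-a_jx$ in probability, locally uniformly in $x$. Integrating, we obtain, also locally uniformly,
$$
H_j(y(x))-H_j(y_n)=-k^{-1/2}\int_0^xN_j(y(x'))\,dx'=-n_jk^{-1/2}\{x+o_\p(1)\}.
$$
The linear terms cancel in $N_j-a_jH_j$. Thus $\hat a_j(y(x))=\hat a_j(y_n)+o_\p(k^{-1/2})$, locally uniformly.

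Now $\hat y_n>y(x)$ if and only if $N_2(y(x))>k$, and $N_2(y_n)=k+O_\p(\sqrt k)$. The convergence of $\Delta_2$ then shows that $\sqrt k\log(\hat y_n/y_n)=O_\p(1)$. Hence \eqref{eq-clt} holds with $\hat y_n$ in place of $y_n$, and $\hat a_2(\hat y_n)\to a_2$ in probability. The delta method concludes, because $\gamma^2a_2=\gamma(1-2\gamma\tau)$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{theo-q}}}]
Let $(y,J)$ be either $(y_n,(1,y_n^2])$ or $(x_n,(y_n^3,x_n^2])$. In both cases, $(y^\eta,y^2]\subset J\subset(1,y^2]$ for $n$ large. By \Mu,
$$
\E(Z_1^b;Z_0>y,Z_1\in J)-c_\lambda\bar F_1(y)=\E\big[\lambda(Y_0)\{Y_1^b\lambda(Y_1)\one_J(Y_1)-c_\lambda\};Y_0>y\big].
$$
The quantity in braces is bounded, and its absolute value is at most $Ky^{-\eta\rho}$ when $y^\eta<Y_1\le y^2$. By \Au\ and \At, the absolute value of the right-hand side is therefore at most
$$
Cy^{-b}\big\{y^{-\eta\rho}\bar F(y)+\p(Y_0>y,Y_1\le y^\eta)+\bar F(y^2)\big\}\le Cy^{-\omega}\bar F_1(y).
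$$
By Lemma~\ref{lem-var}(iii), the empirical counterparts of $\E(Z_1^b;Z_0>y,Z_1\in J)$ and $\bar F_1(y)$ have errors $O_\p(x_n^{2b}n^{-1/2})$. Since $\bar F_1(y)\ge x_n^{-a-b}/C$, it follows that
$$
\hat m_i(b)=c_\lambda+O_\p(\epsilon_n),\qquad i\in\{1,2\}.
$$
In particular, both sums are non-empty with probability tending to one.

The derivative of $\log\hat m_i$ is a weighted mean of the values $\log Z_t$ entering the sum. It lies in $[0,2\log y_n]$ for $i=1$, and is at least $3\log y_n$ for $i=2$. Consequently,
$$
|\tilde b-b|\log y_n\le\Big|\log\frac{\hat m_2(b)}{\hat m_1(b)}\Big|=O_\p(\epsilon_n),\qquad \Big|\log\frac{\tilde c}{\hat m_1(b)}\Big|\le2|\tilde b-b|\log y_n=O_\p(\epsilon_n).
$$
As $y_n^{-\rho}+k_{1,n}^{-1/2}=O(\epsilon_n)$, Lemma~\ref{lem-hill} gives $\hat a_1(y_n)=a+b+O_\p(\epsilon_n)$, whence $\tilde a=a+O_\p(\epsilon_n)$. Combining these bounds with Lemma~\ref{lem-hill} and the value of $C_1$ in Lemma~\ref{lem-tail}, we find $\tilde u=u\{1+O_\p(\epsilon_n)\}$, where $u=c_Fy_n^{-a}$.

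Finally, inverting \Au\ gives $\log q(p_n)=\log y_n+a^{-1}\log(u/p_n)+O(p_n^{\rho/a})$, and $p_n^{\rho/a}=O(\epsilon_n)$. Comparing with $\log\tilde q(p_n)=\log y_n+\tilde a^{-1}\log(\tilde u/p_n)$ proves the bound on the quantile. For the particular thresholds of the statement, the assumptions hold and $\epsilon_n=O(\exp\{-\omega(\log n)^{1/3}\})$, so that $\epsilon_n\log n\to0$.
\end{proof}

\end{document}
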